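\documentclass{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\divg}{div}
\DeclareMathOperator{\sgn}{sgn}

\title{Vector and Matrix Optimal Mass Transport:\\ Integrable Fluxes, Sharp Exponents, and Hyperconvexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Color images and tensor-valued images can be compared through vector and matrix optimal mass transport (OMT). Ryu, Chen, Li, and Osher proved strong duality for these problems and showed that optimal fluxes exist as measures. We determine when the fluxes are functions, and make three contributions. First, for the norm used in color imaging, we extend the scalar $L^p$ and uniqueness theory to three channels, with any norm on the conversion between channels. With four or more channels and an $\ell^q$ conversion norm, $1<q<\infty$, the spatial flux inherits $L^p$ bounds exactly when $p<d/(d-1)$. Next, for all norms that are sums over the coordinate directions, we show that integrable solutions always exist if and only if the set of admissible values of the potential is hyperconvex. Finally, we construct smooth planar data with only singular solutions. One of these examples answers a question of Ciosmak.
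\end{abstract}

\section{Introduction}
The flux formulation of optimal mass transport (OMT) asks for a vector field of least $L^1$ norm with a given divergence. Compactness only yields a minimizer among measures. A central result of the scalar theory is that this measure is a function. For integrable densities the optimal flux is unique and absolutely continuous \cite{Amb,FM}, and it lies in $L^p$ whenever the densities do \cite{DEP,DP,San09}. See \cite[Chapter~4]{San15} for an account.

However, color images and diffusion tensors carry several quantities at each point. Chen et al.\ \cite{CGT,CGNT} introduced transport models for such data, in which a spatial flux $u$ is accompanied by a flux $w$ that converts one quantity into another. Ryu, Chen, Li, and Osher \cite{RCLO} proved strong duality and existence for these models, with $u$ and $w$ measures. Ciosmak \cite{Cio} proved a similar theorem for the nuclear norm without conversion, and asked whether absolutely continuous data have an absolutely continuous optimal flux.

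As the first contribution, we strengthen the existence theorem for the norm that \cite{RCLO} recommends for color images. With three channels, the total transport density is unique and obeys the $L^p$ bounds for all $1\le p\le\infty$, and $w$ can be bounded pointwise by the data. With four or more channels and an $\ell^q$ conversion norm, $1<q<\infty$, the flux $u$ is still a function. But the $L^p$ bound holds exactly for $p<d/(d-1)$, and $w$ can be purely singular.

The second contribution is a necessary and sufficient condition for the existence of integrable solutions. It covers vector and matrix-OMT, every norm on $w$, and every norm on $u$ that is a sum over the coordinate directions. The condition is hyperconvexity, a notion from the theory of Lipschitz extensions \cite{AP}.

The third contribution consists of smooth planar examples for nuclear and entrywise norms. In particular, Ciosmak's question has a negative answer.

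Several earlier ideas are close to ours. In scalar unbalanced transport, it is known that changes of mass can be localized on the given measures \cite{PR,SW}. Lemma~\ref{lem:dom} is a statement of this kind for coupled channels. Carlier, Chenchene, and Eichinger \cite{CCE} showed that Wasserstein medians, where several flows also meet, can be more concentrated than their data. The link between lattices, retractions, and hyperconvexity is due to Akian, Gaubert, and Vannucci \cite{AGV}.

The paper is organized as follows. Section~\ref{sec:scalar} reviews the scalar facts we use. Sections~\ref{sec:vector} and~\ref{sec:matrix} describe the vector and matrix problems and state the results. Section~\ref{sec:pos} proves the positive results, and Sections~\ref{sec:sharp} and~\ref{sec:nec} prove that they are sharp. Section~\ref{sec:ex} contains the examples.

\section{Optimal mass transport}\label{sec:scalar}
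A \emph{domain} is a compact convex set $\Omega\subset\R^d$ with nonempty interior and piecewise smooth boundary. Write $|\cdot|$ for the Euclidean norm. A norm applied to a measure denotes the associated total variation measure. We say that a measure \emph{is a function} if it is absolutely continuous with respect to Lebesgue measure.

\subsection{Scalar optimal mass transport}
Let $h$ be a finite signed measure on $\Omega$ of total mass zero. For an $\R^d$-valued measure $v$ on $\Omega$, the equation $-\divg v=h$ means that $\int\nabla\psi\cdot dv=\int\psi\,dh$ for all $\psi\in C^1(\Omega)$. This includes the zero-flux boundary condition. A \emph{minimal flux} for $h$ minimizes $\int|v|$ under this constraint. The minimum equals the maximum of $\int\varphi\,dh$ over $1$-Lipschitz $\varphi$, and a maximizer is called a \emph{potential}.

For a transport plan $\gamma$ on $\Omega\times\Omega$, define the transport density $\sigma_\gamma$ by
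\[
\int g\,d\sigma_\gamma=\int\!\!\int_0^1 g((1-t)x+ty)\,|y-x|\,dt\,d\gamma(x,y).
\]

\subsection{Theoretical properties}
The first two facts below are in \cite[Sections~4.2--4.3]{San15}. The third is proved in the appendix by the method of \cite{San09}.
\begin{itemize}
\item[(S1)] Every minimal flux satisfies $|v|=\sigma_\gamma$ for a plan $\gamma$ from $h^-$ to $h^+$ that is optimal for the cost $|y-x|$. Every potential satisfies $\varphi(y)-\varphi(x)=|y-x|$ for $\gamma$-a.e.\ $(x,y)$.
\item[(S2)] Let $\gamma$ be optimal between its marginals. If one marginal is a function $g$, then $\sigma_\gamma$ is a function and $\|\sigma_\gamma\|_{L^p}\le C\|g\|_{L^p}$ for $1\le p<d/(d-1)$. If the marginals are functions $g,g'$, then $\|\sigma_\gamma\|_{L^p}\le C(\|g\|_{L^p}+\|g'\|_{L^p})$ for $1\le p\le\infty$. Here $C=C(\Omega,p)$.
\item[(S3)] Replace $|\cdot|$ by any norm on $\R^d$. If $h$ is a function, then some minimal flux is a function with $\|v\|_{L^p}\le C\|h\|_{L^p}$ for all $1\le p\le\infty$.
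\end{itemize}

\section{Vector optimal mass transport}\label{sec:vector}
\subsection{Primal and dual problems}
Let $\cG$ be a connected graph whose $k$ nodes are the channels. Each edge $e=\{i,j\}$, $i<j$, has a cost $c_e>0$, and $(\nabla_\cG y)_e=(y_i-y_j)/c_e$. To treat matrices later in the same notation, write
\[
E=\R^k,\qquad A=\nabla_\cG,\qquad \one=(1,\dots,1),
\]
so that $\ker A=\R\one$. Fix $\alpha>0$, a norm $\|\cdot\|_u$ on $E^d$, and a norm $\|\cdot\|_w$ on the target space of $A$. A star denotes a dual norm.

The transport problem depends on the densities only through $f=\lambda^1-\lambda^0$. We call $f\in L^1(\Omega,E)$ a \emph{datum} if $\int\ip{f}{\one}=0$. Up to a positive factor, every datum comes from two strictly positive densities of unit mass. Indeed, normalize $g\one$ and $g\one+f$, where $g=1+|f|$, or $g$ is a large constant if $f$ is bounded. These densities are smooth, or in $L^p$, if $f$ is.

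The primal problem is posed over finite measures $u,w$ on $\Omega$:
\begin{equation}\label{P}
\begin{array}{ll}
\text{minimize}&\int\|u\|_u+\alpha\int\|w\|_w\\[2pt]
\text{subject to}&-\divg u+\beta=f,\qquad \beta=A^*w.
\end{array}
\end{equation}
The measure $\beta$ is the net production in each channel. Define
\[
K=\{y\in E:\|Ay\|_{w*}\le\alpha\}.
\]
This set is closed and convex, has $0$ in its interior, and satisfies $K+\R\one=K$. The dual problem is posed over Lipschitz maps:
\begin{equation}\label{D}
\begin{array}{ll}
\text{maximize}&\int\ip{\phi}{f}\\[2pt]
\text{subject to}&\phi:\Omega\to K,\qquad\|\nabla\phi\|_{u*}\le1\ \text{a.e.}
\end{array}
\end{equation}

\subsection{Theoretical properties}
Our starting point is the following result.

\begin{theorem}[{\cite[Theorems~1 and~3]{RCLO}}]\label{thm:old}
For vector and matrix-OMT, problems \eqref{P} and \eqref{D} have solutions and the same optimal value.
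\end{theorem}

From now on, a \emph{solution} is a minimizer of \eqref{P}. Constants $C$ may depend on $\Omega$, $A$, $\alpha$, the norms, and $p$, but not on $f$.

Write $u_1,\dots,u_k$ for the spatial fluxes of the channels, and put $\|u\|_{1,2}=\sum_{i=1}^k|u_i|$. This norm is Euclidean in space and decouples the channels, as recommended in \cite[Section~8.3]{RCLO}. Sums over the $d$ coordinate directions are treated in Section~\ref{sec:matrix}.

\begin{theorem}\label{thm:channels}
Let $\|u\|_u=\|u\|_{1,2}$. The following hold for every $\Omega$, $\cG$, and $\alpha$.
\begin{itemize}
\item[(a)] Suppose that $k\le3$ and $\|\cdot\|_w$ is arbitrary, or that $k$ is arbitrary and $\|\cdot\|_w$ is the $\ell^1$ norm. Then the total transport density $\sigma=\sum_i|u_i|$ is the same for all solutions. It is a function, and
\[
\|\sigma\|_{L^p}\le C\|f\|_{L^p}\qquad(1\le p\le\infty).
\]
Moreover, for some solution, $w$ is a function with $|w|\le C|f|$ a.e.
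\item[(b)] Suppose that $k$ is arbitrary and $\|\cdot\|_w$ is the $\ell^q$ norm, $1<q<\infty$. Then $u$ is a function for every solution, and
\[
\|u\|_{L^p}\le C\|f\|_{L^p}\qquad(1\le p<d/(d-1)).
\]
\item[(c)] In the setting of (b), let $k\ge4$ and $d\ge2$. For each $p\in[d/(d-1),\infty]$, there is a datum in $L^p$ for which no solution has $u\in L^p$. There is also a smooth datum for which, in every solution, $w$ is nonzero and concentrated on a hyperplane.
\end{itemize}
\end{theorem}

So RGB images have solutions that are bounded functions whenever the images are bounded, and this can fail with a fourth channel. Some restriction on $\|\cdot\|_u$ is needed even for three channels.

\begin{theorem}\label{thm:nuc}
There is an $f\in C_c^\infty(\R^2,\R^3)$ of mean zero such that the problem of minimizing $\int\|u\|_{\mathrm{nuc}}$ over finite $\R^{3\times2}$-valued measures on $\R^2$ with $-\divg u=f$ has a unique minimizer, and this minimizer is not a function. The same holds for \eqref{P} with the nuclear norm if $\Omega$ is a large disc and $\alpha$ is large.
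\end{theorem}

This settles the question in \cite[Section~1.7]{Cio}.

\section{Matrix optimal mass transport}\label{sec:matrix}
\subsection{Primal and dual problems}
Now let $E$ be the real vector space of Hermitian $k\times k$ matrices with the Hilbert--Schmidt inner product, and let $\one$ be the identity. Given Hermitian matrices $L_j$, put $AX=\nabla_{\mathbf L}X=(L_jX-XL_j)_j$. As in \cite{RCLO}, assume $\ker A=\R\one$. Matrix-OMT consists of \eqref{P} and \eqref{D} with these choices.

In both the vector and the matrix case, write $U_1,\dots,U_d\in E$ for the components of $u$ in the coordinate directions. Any norm $\|\cdot\|$ on $E$ gives a norm
\begin{equation}\label{sum}
\|u\|_u=\sum_{s=1}^d\|U_s\|.
\end{equation}
The norms $\|\cdot\|_1$ and $\|\cdot\|_{1,\mathrm{nuc}}$ of \cite{RCLO} arise in this way from the entrywise $\ell^1$ norm and the nuclear norm. We call $K$ \emph{hyperconvex} if, for any family of points $y_j\in K$ and radii $r_j\ge0$ with $\|y_i-y_j\|_*\le r_i+r_j$, some $y\in K$ satisfies $\|y-y_j\|_*\le r_j$ for all $j$.

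\subsection{Theoretical properties}
For the norms \eqref{sum}, we can say exactly when measures may be replaced by functions in Theorem~\ref{thm:old}.

\begin{theorem}\label{thm:class}
Consider vector or matrix-OMT with the norm \eqref{sum}. For any $\|\cdot\|$, $\|\cdot\|_w$, $A$, and $\alpha$, the following are equivalent.
\begin{itemize}
\item[(i)] $K$ is hyperconvex.
\item[(ii)] In every dimension and on every domain, each datum has a solution consisting of functions with $|w|\le C|f|$ a.e.\ and $\|u\|_{L^p}\le C\|f\|_{L^p}$ for all $1\le p\le\infty$.
\item[(iii)] In every dimension and on every domain, each smooth datum has a solution consisting of functions.
\end{itemize}
\end{theorem}

For vector-OMT with $\|u\|_1$, condition (i) says that $K$ is a lattice in the order inherited from $\R^k$ \cite[Theorem~5.6]{AGV}. It holds under either hypothesis of Theorem~\ref{thm:channels}(a), by Lemma~\ref{lem:three} below. The next result addresses the three matrix norms of \cite{RCLO} on any given domain.

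\begin{theorem}\label{thm:matrix}
Let $\Omega$, $A$, $\alpha$, and $\|\cdot\|_w$ be arbitrary.
\begin{itemize}
\item[(a)] For vector or matrix-OMT with the Euclidean norm on $u$, each datum has a solution in which $w$ is a function with $|w|\le C|f|$ a.e.
\item[(b)] For matrix-OMT with $\|u\|_1$ or $\|u\|_{1,\mathrm{nuc}}$ and $k,d\ge2$, there is a smooth datum for which, in every solution, $u$ gives positive mass to a hyperplane.
\end{itemize}
\end{theorem}

\section{Integrability proof}\label{sec:pos}
The scalar estimates do not apply directly, because the source $f_i-\beta_i$ of a channel contains the unknown measure $\beta_i$. We deal with this in two ways. A retraction onto $K$ lets us bound $\beta$ by $f$. For $\ell^q$ norms, we show instead that every transport segment has an endpoint on the data.

\subsection{Optimality conditions}
Let $(u,w)$ be feasible, let $a\in C(\Omega)$, and let $\psi$ be Lipschitz with $\|\nabla\psi\|_{u*}\le a$ a.e. Dilate $\psi$ slightly about an interior point, mollify, and test the constraint. In the limit,
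\begin{equation}\label{weak}
\int\ip{\psi}{f}\le\int a\,\|u\|_u+\int\ip{A\psi}{w}.
\end{equation}
If $\psi$ has values in $K$, the last term is at most $\alpha\int\|w\|_w$. By Theorem~\ref{thm:old}, a feasible pair $(u,w)$ and a feasible $\phi$ are therefore both optimal if and only if
\begin{equation}\label{opt}
\ip{A\phi}{w}=\alpha\|w\|_w\quad\text{as measures},\qquad \int\ip{\phi}{f-\beta}=\int\|u\|_u.
\end{equation}
The first condition implies that $w$ is concentrated on $\{\phi\in\partial K\}$, and that the direction of $\beta$ at $x$ is an outer normal to $K$ at $\phi(x)$. If $\phi$ is $C^1$, the second says that $\ip{\nabla\phi}{u}=\|u\|_u$ as measures. For the norm $\|\cdot\|_{1,2}$, it says that $u_i$ is a minimal flux and $\phi_i$ a potential for $h_i=f_i-\beta_i$, for each $i$.

\subsection{Retractions}
Let $\|\cdot\|$ be a norm on $E$. Let $P:E\to K$ be a nonexpansive retraction, that is, $P$ fixes $K$ and is $1$-Lipschitz for $\|\cdot\|_*$. For $\psi\in C^1$ and every direction $e$, we have $\|\partial_e(P\circ\psi)\|_*\le\|\partial_e\psi\|_*$ wherever $P\circ\psi$ is differentiable. Hence
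\begin{equation}\label{compat}
\|\nabla(P\circ\psi)\|_{u*}\le\|\nabla\psi\|_{u*}\quad\text{a.e.}
\end{equation}
in each of three cases: $\|u\|_u$ is given by \eqref{sum}; $\|u\|_u=\|u\|_{1,2}$ and $\|\cdot\|$ is the $\ell^1$ norm; or both norms are Euclidean.

Write $R(b)=\sup_{z\in K}\ip zb$. By finite-dimensional duality, $R(b)=\min\{\alpha\|w\|_w:A^*w=b\}$ for $b\perp\one$, and $R(b)=\infty$ otherwise. Put $C_0=\max\{R(b):b\perp\one,\ \|b\|\le2\}$. Call a feasible pair \emph{dominated} if $w$ is a function with $\alpha\|w\|_w\le C_0\|f\|$ a.e.

\begin{lemma}\label{lem:dom}
Suppose that a nonexpansive retraction satisfies \eqref{compat}. For every continuous $a>0$, the weighted cost $\int a\|u\|_u+\alpha\int\|w\|_w$ is minimized among feasible pairs by a dominated pair.
\end{lemma}

\begin{proof}
Let $V_a$ be the infimum of the weighted cost. For $y,b\in E$, the minimax theorem gives
\begin{equation}\label{point}
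\min_{\|h\|\le\|b\|}\{\ip yh+R(b-h)\}=\sup_{z\in K}\{\ip zb-\|b\|\,\|y-z\|_*\}\le\ip{Py}{b},
\end{equation}
where we used $\|z-Py\|_*\le\|z-y\|_*$. Define
\[
\mathcal B=\{h\in L^1:\|h\|\le\|f\|,\ f-h\perp\one\ \text{a.e.}\},\qquad
\mathcal D=\{\psi\in C^1:\|\nabla\psi\|_{u*}\le a\},
\]
and $J(h,\psi)=\int\ip\psi h+\int R(f-h)$. For $\psi\in\mathcal D$, a measurable selection in \eqref{point} gives $h\in\mathcal B$ with $J(h,\psi)\le\int\ip{P\circ\psi}{f}$. The right side is at most $V_a$ by \eqref{weak} and \eqref{compat}.

The set $\mathcal B$ is convex and weakly compact. The function $J$ is convex and continuous in $h$ and affine in $\psi$. By the minimax theorem \cite{Sion}, there is a single $h\in\mathcal B$ with
\[
\sup_{\psi\in\mathcal D}\int\ip\psi h\le V_a-\int R(f-h).
\]
Apply the Hahn--Banach and Riesz theorems to the functional $\nabla\psi\mapsto\int\ip\psi h$. They give a measure $u$ with $-\divg u=h$ and $\int a\|u\|_u\le V_a-\int R(f-h)$. Choose a measurable $w$ with $A^*w=f-h$ and $\alpha\|w\|_w=R(f-h)$. Then $(u,w)$ is a minimizer. It is dominated because $\|f-h\|\le2\|f\|$.
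\end{proof}

Taking $a=1$ and the Euclidean projection onto $K$ proves Theorem~\ref{thm:matrix}(a).

\begin{proof}[Proof of Theorem~\ref{thm:class}, (i)$\Rightarrow$(ii)]
We use two classical facts. A hyperconvex space is a nonexpansive retract of every metric space containing it \cite{AP}. A finite-dimensional hyperconvex normed space is linearly isometric to $\ell^\infty$ of the same dimension \cite{Nac}.

Closed balls of $K$ are hyperconvex, and $K$ contains a ball of $E$ centered at $0$. By scaling and compactness, $(E,\|\cdot\|_*)$ is hyperconvex. So $\|\cdot\|$ is the $\ell^1$ norm in a suitable basis. In that basis, \eqref{sum} is a sum of scalar flux costs, each with the $\ell^1$ norm on $\R^d$. Lemma~\ref{lem:dom} gives a dominated solution, for which $|f-\beta|\le C|f|$. Replace each scalar component of $u$ by the minimal flux in (S3). This preserves the constraint and does not increase the cost.
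\end{proof}

The next lemma uses the lattice retraction of \cite{AGV}. The point is that convexity suffices to make it well defined when $k\le3$.

\begin{lemma}\label{lem:three}
Under either hypothesis of Theorem~\ref{thm:channels}(a), $K$ is a nonexpansive retract of $(\R^k,\|\cdot\|_\infty)$.
\end{lemma}

\begin{proof}
Order $\R^k$ coordinatewise. For $y\in\R^k$, let
\[
Y_-=\{z\in K:z\le y\},\qquad \underline y=\sup Y_-,\qquad Y_+=\{z\in K:z\ge\underline y\},\qquad \overline y=\inf Y_+.
\]
Both sets are nonempty since $\R\one\subset K$. We claim that the box $[\underline y,\overline y]$ meets $K$. For the $\ell^1$ norm, $K$ is defined by $|z_i-z_j|\le\alpha c_e$, so $\underline y\in K$.

Let $k\le3$ and suppose the claim fails. Then there are $n\ne0$ and $c$ with $\ip n\cdot\le c$ on $K$ and $\ip n\cdot>c$ on the box. We have $n\perp\one$, so $n$ has exactly one positive entry or exactly one negative entry. Let $x$ be the corner with $x_i=\underline y_i$ if $n_i>0$, and $x_i=\overline y_i$ otherwise. If $n_i$ is the only positive entry, take $z\in Y_-$ with $z_i\to\underline y_i$. If $n_i$ is the only negative entry, take $z\in Y_+$ with $z_i\to\overline y_i$. In both cases $\ip nx\le\ip nz+o(1)\le c+o(1)$, a contradiction.

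A point of $K$ in the box belongs to $Y_+$, so it equals $\overline y$. The map $Py=\overline y$ thus has values in $K$ and fixes $K$. It preserves order and commutes with adding multiples of $\one$. Applying it to $y\le y'+\|y-y'\|_\infty\one$ shows that it is nonexpansive.
\end{proof}

\subsection{Uniqueness of the transport density}
\begin{proof}[Proof of Theorem~\ref{thm:channels}(a)]
By Lemmas~\ref{lem:dom} and~\ref{lem:three}, there is a dominated solution. It has $|h_i|\le C|f|$, so its total density $\sigma_0$ obeys the stated bounds by (S1) and (S2). It remains to show that every solution has total density $\sigma_0$.

First consider dominated solutions. Fix a maximizer $\phi$ of \eqref{D} and $g\in C_c(\R^d)$. Put $H(x,v)=\int_0^\infty g(x-tv)\,dt$ if $|v|=1$, and $H(x,v)=0$ otherwise. Let $\gamma_i$ be the plan that (S1) gives for $u_i$. Its marginals are mutually singular functions. So for $\gamma_i$-a.e.\ $(x,y)$, we have $x\ne y$ and
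\[
\nabla\phi_i(x)=\nabla\phi_i(y)=(y-x)/|y-x|.
\]
It follows that $h_i=0$ a.e.\ on $\{|\nabla\phi_i|<1\}$, and that
\begin{equation}\label{ray}
\int g\,d\sigma=\int\sum_iH(x,\nabla\phi_i)\,(f_i-\beta_i)\,dx.
\end{equation}

For the $\ell^1$ norm, $w_e(x)\ne0$ requires $|\phi_i-\phi_j|$ to take its largest allowed value at $x$. Then $\nabla\phi_i=\nabla\phi_j$ at almost every such $x$, and the terms containing $\beta$ in \eqref{ray} cancel.

For $k\le3$, note that $\ip{\beta(x)}{\phi(\cdot)}$ is maximal at $x$, for a.e.\ $x$. Hence $\sum_i\beta_i\nabla\phi_i=0$ a.e. The difference $\eta=\beta-\beta'$ for two dominated solutions therefore satisfies, almost everywhere,
\[
\sum_i\eta_i=0,\qquad\sum_i\eta_i\nabla\phi_i=0,\qquad \eta_i=0\ \text{ if }|\nabla\phi_i|<1.
\]
Three or fewer distinct unit vectors are affinely independent. So the $\eta_i$ sum to zero over each group of channels with the same gradient. Thus \eqref{ray} has the same value for both solutions. In either case, all dominated solutions have total density $\sigma_0$.

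Now take any solution, with total density $\sigma$ and cost $V$. For small $\epsilon>0$, let $(u^\epsilon,w^\epsilon)$ be a dominated minimizer for the weight $a=1-\epsilon g$. Write $\sigma^\epsilon$ for its total density and $V^\epsilon\ge V$ for its unweighted cost. Then
\[
V^\epsilon-\epsilon\int g\,d\sigma^\epsilon\le V-\epsilon\int g\,d\sigma.
\]
Hence $V^\epsilon\to V$ and $\int g\,d\sigma^\epsilon\ge\int g\,d\sigma$. Along a subsequence, $(u^\epsilon,w^\epsilon,\sigma^\epsilon)$ converges weakly to some $(u',w',\bar\sigma)$. By lower semicontinuity, $(u',w')$ is a dominated solution, $\bar\sigma\ge\|u'\|_{1,2}=\sigma_0$, and $\bar\sigma(\Omega)+\alpha\int\|w'\|_w\le V$. So $\bar\sigma=\sigma_0$ and $\int g\,d\sigma_0\ge\int g\,d\sigma$. Replacing $g$ by $-g$ gives $\sigma=\sigma_0$.
\end{proof}

\subsection{Any number of channels}
For the $\ell^q$ norm, let $q'=q/(q-1)$ and
\[
Q(y)=\sum_{e=\{i,j\}}c_e^{-q'}|y_i-y_j|^{q'}.
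\]
Then $Q$ is convex and $C^1$, and $K=\{Q\le\alpha^{q'}\}$.

\begin{proof}[Proof of Theorem~\ref{thm:channels}(b)]
Take a solution and a maximizer $\phi$ of \eqref{D}. By \eqref{opt}, $\beta$ is $\nabla Q(\phi)$ times a nonnegative measure. Fix $i$ and let $\Sigma=\{x:\partial_iQ(\phi(x))\ge0\}$. Then $\beta_i\ge0$ on $\Sigma$ and $\beta_i\le0$ off $\Sigma$, so
\[
h_i^+\le f_i^+\ \text{ on }\Sigma,\qquad h_i^-\le f_i^-\ \text{ off }\Sigma.
\]
Write $|u_i|=\sigma_\gamma$ as in (S1). For $\gamma$-a.e.\ $(x,y)$ and every $j$,
\[
\phi_i(y)-\phi_i(x)=|y-x|\ge\phi_j(y)-\phi_j(x).
\]
The derivative $\partial_iQ(\phi)$ is a sum of increasing functions of the differences $\phi_i-\phi_j$. Hence $x\in\Sigma$ implies $y\in\Sigma$.

Split $\gamma$ into its restrictions to $\{x\in\Sigma\}$ and $\{x\notin\Sigma\}$. Each part is optimal between its marginals. The second marginal of the first part is at most $f_i^+$. The first marginal of the second part is at most $f_i^-$. Applying (S2) to each part finishes the proof.
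\end{proof}

\section{Sharpness proof}\label{sec:sharp}
In this section, we prove Theorem~\ref{thm:channels}(c). We let $k$ beams meet on a hyperplane, and make the beam of the first channel spread out from a nearby focus. The parameters are chosen in the order $L,\ell,\kappa,\rho,\eta,\delta$.

\subsection{Directions}
Take pairwise nonparallel unit vectors $\tau_1,\dots,\tau_k\in\R^2$. No three of them lie on a line, so any four satisfy an affine relation with no zero coefficient. Since $k\ge4$, a generic combination of these relations gives $n\in\R^k$ with
\begin{equation}\label{balance}
n\perp\one,\qquad n_j\ne0\ \text{ for all }j,\qquad\sum_jn_j\tau_j=0.
\end{equation}
By the implicit function theorem in the angles of $\tau_2$ and $\tau_3$, the vectors $n$ obtained in this way form an open cone in $\one^\perp$. The map $\nabla Q$ is continuous, homogeneous, and onto $\one^\perp$. So we may assume $n=\nabla Q(b)$, where $b\in\partial K$ has distinct entries. After changing the sign of $b$ if necessary and rotating, $n_1>0$ and $\tau_1=(1,0)$.

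Write $\tau(\theta)=(\cos\theta,\sin\theta)$, $\tau_j=\tau(\theta_j^0)$, and $\epsilon_j=\sgn n_j$. Note that $\sin\theta_j^0\ne0$ for $j\ge2$. Put
\[
c_0=\tfrac13\min_{|z|=1}\sum_{j\ge2}|n_j|(z\cdot\tau_j^\perp)^2>0.
\]
Place the origin in the interior of $\Omega$. Let $L>0$ be so small that the closed ball $B_{6L}$ lies in $\Omega$ and that, on the cube $\|y-b\|_\infty\le4L$, the function $Q$ is smooth and
\begin{equation}\label{cube}
\epsilon_j\partial_jQ(y)>0\ \text{ for all }j,\qquad Q(y)\le Q(b)+\ip{n}{y-b}+\tfrac12c_0\|y-b\|_\infty.
\end{equation}

\subsection{A local potential}
Fix $0<\ell<L/8$, and let $\delta\ge0$ be small. Put $o=(-\ell,-\delta)$ and $\psi_1(z)=b_1+|z-o|-|o|$. Let $\theta_1(s)$ be the angle of $(s,0)-o$. Put $\theta_4(s)=\theta_4^0+\kappa s$, and $\theta_j(s)=\theta_j^0$ for $j\ge5$. By \eqref{balance} and the implicit function theorem, the equation
\begin{equation}\label{closed}
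\sum_j\partial_jQ(g)\,\tau(\theta_j)=0
\end{equation}
determines $\theta_2,\theta_3$ as smooth functions of $(s,g,\delta)$ near $(0,b,0)$. Solve the system $g_j'=\cos\theta_j$, $g(0)=b$, and regard all angles as functions of $s$. Then $\psi_1(s,0)=g_1(s)$. For $j\ge2$, define $\psi_j$ by
\[
\psi_j\big((s,0)+t\tau(\theta_j(s))\big)=g_j(s)+t.
\]
Since $\sin\theta_j^0\ne0$, the variables $(s,t)$ are smooth coordinates near $0$, uniformly in $\delta$. Differentiating in $s$ and $t$ gives $\nabla\psi_j=\tau(\theta_j(s))$.

Let $G=Q\circ\psi$. By \eqref{closed}, $\nabla G=0$ on the horizontal axis. So $G=Q(b)$ there, and $\partial_2^2G(0)$ is the only entry of $D^2G(0)$ that can be nonzero. For $\delta=0$,
\[
D^2G(0)=\sum_{i,j}\partial_{ij}Q(b)\,\tau_i\otimes\tau_j+\frac{n_1}{\ell}\,\tau_1^\perp\otimes\tau_1^\perp-\sum_{j\ge2}\frac{n_j\theta_j'(0)}{\sin\theta_j^0}\,\tau_j^\perp\otimes\tau_j^\perp.
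\]
Evaluate this bilinear form on $(\tau_2,\tau_3)$. The left side is $\partial_2^2G(0)\sin\theta_2^0\sin\theta_3^0$. In the last sum, the terms $j=2,3$ vanish, and the term $j=4$ is a nonzero multiple of $\kappa$. No other term depends on $\kappa$. We can therefore fix $\kappa$ so that $\partial_2^2G(0)<0$.

Choose $0<\rho<\ell/2$ so that, for all small $\delta$, the coordinates are valid for $|s|,|t|\le\rho$, the map $\psi$ is smooth on the closed disc $D_\rho$, and $\partial_2^2G<0$ there. Then
\begin{equation}\label{local}
Q(\psi)\le Q(b)\ \text{ on }D_\rho,\quad\text{with equality exactly on the horizontal axis.}
\end{equation}

\subsection{A global potential}
Let $0<\eta<\rho/2$. Put $t_1=L$, and $t_j=\rho/2$ for $j\ge2$. For $|s|\le\eta$, the \emph{$j$-ray} from $(s,0)$ is the segment that ends at $z_j(s)=(s,0)+\epsilon_jt_j\tau(\theta_j(s))$. Define $1$-Lipschitz functions $\varphi_j$ on $\R^2$ by
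\[
\epsilon_j\varphi_j(z)=\max_{|s|\le\eta}\{\epsilon_jg_j(s)+t_j-|z-z_j(s)|\}.
\]
The function $\psi_1$ is $1$-Lipschitz on $\R^2$. For $j\ge2$, $\psi_j$ is $1$-Lipschitz on $D_\rho$, which contains the $j$-rays. Hence $\varphi_j=\psi_j$ on the $j$-rays, and $\epsilon_j\varphi_j\le\epsilon_j\psi_j$ on $D_\rho$. By \eqref{cube}, $Q(\varphi)\le Q(\psi)$ on $D_\rho$.

As $\eta,\delta\to0$, $\varphi_j$ converges uniformly to $\varphi_j^0(z)=b_j+\epsilon_j(t_j-|z-\epsilon_jt_j\tau_j|)$. For a unit vector $e$, we have $|v|-v\cdot e\ge(v\cdot e^\perp)^2/(2|v|)$. So for $|z|\ge\rho$ and $j\ge2$,
\[
|z-\epsilon_jt_j\tau_j|\ge t_j-\epsilon_j\tau_j\cdot z+\frac{(z\cdot\tau_j^\perp)^2}{3|z|}.
\]
For $j=1$ this holds without the last term. Multiply by $|n_j|$, sum, and use \eqref{balance} to obtain $\ip{n}{\varphi^0(z)-b}\le-c_0|z|$. Since $\|\varphi^0(z)-b\|_\infty\le|z|$, \eqref{cube} gives $Q(\varphi^0)\le Q(b)-c_0\rho/2$ on the annulus $\rho\le|z|\le3L$. Fix $\eta$ so that $Q(\varphi)<Q(b)$ on this annulus for all small $\delta$.

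Write $x=(x',x_d)\in\R^d$, and define
\[
\phi(x)=\varphi(|x'|-\ell,x_d)\qquad(x\in B_{2L}).
\]
Extend $\phi$ to $\Omega$ by composing with the projection onto $B_{2L}$. By \eqref{local} and the estimate on the annulus, $\phi$ is feasible for \eqref{D} and $\{\phi\in\partial K\}\subset\{x_d=0\}$.

\subsection{Data and solutions}\label{ss:data}
Let $\delta>0$. Fix a nonzero $\chi\ge0$ in $C_c^\infty(-\eta,\eta)$ and a probability density $\zeta\in C_c^\infty(\frac12,1)$. Let $\mu$ be surface measure on $\{x_d=0\}$ with weight $\chi(|x'|-\ell)$, and put
\[
w=\big(\nabla\|\cdot\|_{q'}^{q'}\big)(A\phi)\,\mu,\qquad\text{so that}\quad\beta=\nabla Q(\phi)\,\mu.
\]
Rotate the planar rays about the $x_d$-axis. This attaches to each $x\in\operatorname{supp}\mu$ a segment $x+\epsilon_jt_jt\,e_j(x)$, $0\le t\le1$, along which $\phi_j$ has slope one in the unit direction $e_j(x)$. Let $f_j$ be the image of $\beta_j\otimes\zeta(t)\,dt$ under this parametrization. Let $u_j$ move the mass along the segments in the direction $e_j$: from $\beta_j$ to $f_j$ if $\epsilon_j=1$, and from $|f_j|$ to $|\beta_j|$ if $\epsilon_j=-1$.

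Each parametrization is a diffeomorphism near the relevant support. For $j=1$ this uses $\delta>0$. So $f$ is smooth, and it is a datum since $\beta\perp\one$. For $j\ge2$, $f_j$ is bounded uniformly in $\delta$. The pair $(u,w)$ is feasible and satisfies \eqref{opt}. Hence $(u,w)$ and $\phi$ are optimal.

Let $(u',w')$ be any solution. By \eqref{opt}, $w'$ is concentrated on $\{x_d=0\}$. It is nonzero because $\beta_1'(\Omega)=\int f_1>0$. This proves the second assertion of Theorem~\ref{thm:channels}(c).

We also claim that $|u_1'|=|u_1|$. By \eqref{opt} and \eqref{cube}, $\beta_1'\ge0$. So the plan that (S1) gives for $u_1'$ goes from $\beta_1'$ to $f_1$. Let $O=(0,-\delta)\in\R^d$. Near any $y$ with $f_1(y)>0$, the function $\phi_1$ equals $|\cdot-O|$ plus a constant. Mass that arrives at $y$ must therefore come from the line through $O$ and $y$. This line meets $\{x_d=0\}$ once, so the plan is determined, and the claim follows.

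Use polar coordinates $O+r\omega$. Let $M(\omega)$ be the density of the radial projection of $\beta_1$ onto the unit sphere. On its support, let $r(\omega)\le2\ell$ be the distance from $O$ to the hyperplane in direction $\omega$. Then
\[
f_1=M(\omega)r^{1-d}L^{-1}\zeta\Big(\frac{r-r(\omega)}{L}\Big),\qquad |u_1|=M(\omega)r^{1-d}\quad\text{for }2\ell\le r\le L/2.
\]
In particular, $\|f_1\|_{L^p}\le C_L\|M\|_{L^p}$ with $C_L$ independent of $\ell$ and $\delta$. As $\delta\to0$, the mass of $M$ stays bounded below, while its support lies in the band $0<\omega_d\le2\delta/\ell$. Thus $\|M\|_{L^p}\to\infty$ for $p>1$, and $f_2,\dots,f_k$ become negligible. We obtain
\[
\liminf_{\delta\to0}\frac{\|u_1\|_{L^p}}{\|f\|_{L^p}}\ge C_L^{-1}\big\|r^{1-d}\big\|_{L^p((2\ell,L/2),\,r^{d-1}dr)}.
\]
For $p\ge d/(d-1)$, the right side tends to infinity as $\ell\to0$.

\subsection{Gluing}
Fix $p\in[d/(d-1),\infty]$, and choose disjoint balls $B(x_m,6L_m)\subset\Omega$ with each $L_m$ small enough for \eqref{cube}. Center the construction at $x_m$ and multiply the datum by a constant. This gives data $f^m$, solutions $(u^m,w^m)$, and potentials $\phi^m$ with
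\[
\|f^m\|_{L^p}=2^{-m},\qquad\|u_1^m\|_{L^p}\ge m.
\]
Put $f=\sum_mf^m\in L^p$.

In coordinates centered at $x_m$, define $\phi=\phi^m$ for $|x|\le2L_m$, and $\phi(x)=\phi^m((4L_m-|x|)x/|x|)$ for $2L_m\le|x|\le4L_m$. For $4L_m\le|x|\le5L_m$, interpolate linearly in $|x|$ from $\phi^m(0)$ to $b$. Set $\phi=b$ outside all these balls. Since $\|\phi^m(0)-b\|_\infty<L_m$, the map $\phi$ is feasible for \eqref{D}. It satisfies \eqref{opt} with $\sum_m(u^m,w^m)$, so it is optimal for $f$.

Let $(u',w')$ be any solution for $f$. On the shell $5L_m<|x-x_m|<6L_m$, the potential is constant, so $u'=0$ there by (S1). The constraint then gives $\beta'=0$ there. Hence the restriction of $(u',w')$ to the closed ball $B(x_m,5L_m)$ is feasible for $f^m$. It is optimal, since otherwise replacing it would lower the cost. By Section~\ref{ss:data}, $|u_1'|=|u_1^m|$ on this ball. This holds for all $m$, so $u'\notin L^p$. The proof of Theorem~\ref{thm:channels} is complete.

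\section{Necessity proof}\label{sec:nec}
In Theorem~\ref{thm:class}, (ii) clearly implies (iii). We now assume (iii) and prove (i) in two steps.

\subsection{The norm on $E$}
We show that $\|\cdot\|$ is the $\ell^1$ norm in some basis. Suppose not. By Straszewicz's theorem, the unit ball is the closed convex hull of its exposed points, so it has more than $\dim E$ antipodal pairs of them. Take a minimal linearly dependent family of pairwise nonproportional exposed points, and multiply its members by suitable nonzero scalars. We obtain
\[
\xi_0+\xi_1+\dots+\xi_m=0,\qquad m\ge2,
\]
with $\xi_1,\dots,\xi_m$ linearly independent. There are $v_j$ with $\|v_j\|_*=1$ such that $\ip{v_j}{\xi}=\|\xi\|$ exactly when $\xi\in\R_+\xi_j$.

Use coordinates $(t,x,y)\in\R\times\R^m\times\R^m$, and put $z=\sum_j(x_j+y_j)$. Let $\Omega$ be the intersection of $\{z\ge0\}$ with a cube centered at $0$. For a small cube, the map
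\[
\phi=tv_0+\sum_{j=1}^m(x_j-y_j)v_j
\]
is feasible for \eqref{D} and has values in the interior of $K$. A feasible pair satisfies \eqref{opt} with this $\phi$ exactly when
\begin{equation}\label{form}
w=0,\qquad U_t=\xi_0a_0,\qquad U_{x_j}=\xi_ja_j,\qquad U_{y_j}=-\xi_jb_j
\end{equation}
for nonnegative measures $a_j,b_j$.

Let $a_0\ne0$ have a smooth density $\theta\ge0$ on the face $\{z=0\}$, supported near $0$. Write $\partial_t\theta=\theta_+-\theta_-$ with $\theta_\pm\ge0$ smooth and supported near $0$. Then $U_t$ contributes $\sum_{j\ge1}\xi_j(\theta_+-\theta_-)$ on the face to $-\divg u$. Let $a_j$ carry $\theta_+$ into $\Omega$ in the $x_j$ direction, and let $b_j$ carry $\theta_-$ in the $y_j$ direction. Distribute the distance traveled according to a smooth density supported on small positive numbers. The terms on the face cancel, so $f=-\divg u$ is a smooth datum. For this datum $\phi$ is optimal, and every solution has the form \eqref{form}.

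Choose a linear $E$-valued map $\Lambda(x,y)$ with $\ip{\Lambda}{\xi_j}=-(x_{j+1}+y_{j+1})$ for $1\le j\le m$, where indices are cyclic. Then $\ip{\Lambda}{\xi_0}=z$. Since $m\ge2$, $\ip{\Lambda}{\xi_j}$ does not depend on $x_j$ or $y_j$. Testing the constraint with $t\Lambda$ and with $tv_0$ gives, for every solution,
\[
\int z\,da_0=\int\ip{t\Lambda}{f},\qquad\|\xi_0\|\,a_0(\Omega)=\int\ip{tv_0}{f}.
\]
For the solution we constructed, the first number is zero and the second is positive. So in every solution, $a_0$ is nonzero and concentrated on $\{z=0\}$. This contradicts (iii).

\subsection{The set $K$}
We now know that $(E,\|\cdot\|_*)$ is an $\ell^\infty$ space. So $1$-Lipschitz maps into it can be extended, one coordinate at a time, with the same constant.

Suppose that $K$ is not hyperconvex. By compactness, finitely many $y_1,\dots,y_d\in K$ and $r_1,\dots,r_d$ violate the definition. All $r_j$ are positive, since $r_j=0$ would make $y_j$ a common point. Give $\R^d$ the $\ell^1$ metric, put $x^j=r_je_j$, and define
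\[
\Omega_s=\Big\{x\ge0:\ s\le\sum_jx_j/r_j\le1\Big\},\qquad0\le s\le1.
\]
For a measure $f$ on $\Omega_s$, let $V_s(f)$ be the supremum of $\int\ip\phi f$ over $1$-Lipschitz maps $\phi:\Omega_s\to K$. For $s<1$ and a datum $f$, this is the value of \eqref{D} on the domain $\Omega_s$.

Let $s<s'$. Every point of $\Omega_s$ is within $C(s'-s)$ of $\Omega_{s'}$, and $0$ is interior to $K$. So a $1$-Lipschitz extension $\bar\phi$ of a $1$-Lipschitz map $\phi:\Omega_{s'}\to K$ satisfies
\begin{equation}\label{ext}
\bar\phi(\Omega_s)\subset(1+C(s'-s))K.
\end{equation}
Dividing by this factor shows that, for $f$ supported in $\Omega_{s'}$,
\begin{equation}\label{lip}
V_s(f)\le V_{s'}(f)\le(1+C(s'-s))V_s(f).
\end{equation}

The affine map $x^j\mapsto y_j$ on the simplex $\Omega_1$ is $1$-Lipschitz. Indeed, if $\sum_jt_j=0$, pairing the positive and negative parts of $t$ gives $\|\sum_jt_jy_j\|_*\le\sum_j|t_j|r_j$. On the other hand, no $1$-Lipschitz $\phi:\Omega_0\to K$ has $\phi(x^j)=y_j$ for all $j$, because $\phi(0)$ would be a common point of the balls. The tuples $(\phi(x^j))_j$ of such maps form a closed convex set. Separating $(y_j)_j$ from it gives $f_0=\sum_j\xi_j\delta_{x^j}$ with $V_0(f_0)<V_1(f_0)$. Since $V_0(f_0)$ is finite, $\sum_j\xi_j\perp\one$.

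By \eqref{lip}, $V_0(f_0)<V_{s_1}(f_0)$ for some $s_1<1$. Replace the Dirac masses by nearby smooth probability densities supported in the interior of $\Omega_{s_1}$. This gives a smooth datum $f$ with $V_0(f)<V_{s_1}(f)$. By \eqref{lip}, the function $s\mapsto V_s(f)$ is Lipschitz on $[0,s_1]$. So it has a positive derivative at some $s\in(0,s_1)$.

By (iii), there is a solution on $\Omega_s$ with $w\in L^1$. Extend a maximizer for $V_{s+\delta}(f)$ as above, and insert it into \eqref{weak} with $a=1$. By \eqref{ext},
\[
V_{s+\delta}(f)\le V_s(f)+C\delta\int_{\Omega_s\setminus\Omega_{s+\delta}}\alpha\|w\|_w=V_s(f)+o(\delta).
\]
This contradicts the choice of $s$ and completes the proof of Theorem~\ref{thm:class}.

\section{Examples}\label{sec:ex}
Both examples use a function that vanishes to infinite order on a hyperplane. It hides an irregularity of the flux from the datum, while still ruling out the regular competitors.

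\subsection{The nuclear norm}
\begin{proof}[Proof of Theorem~\ref{thm:nuc}]
Let $c:\R\to\R^2$ be a unit-speed curve with curvature $e^{-1/t^2}$, and put $\phi(x)=(x_1,c(x_2))$. At each point, $\nabla\phi$ is an isometry from $\R^2$ into $\R^3$. By the singular value decomposition, $\ip{\nabla\phi}{X}\le\|X\|_{\mathrm{nuc}}$, with equality exactly when $X=\nabla\phi\,S$ for a symmetric positive semidefinite $S$. For a symmetric matrix-valued measure $S$,
\begin{equation}\label{membrane}
\divg(\nabla\phi\,S)=\nabla\phi\,\divg S+(0,c'')\,S_{22}.
\end{equation}
The vector $(0,c'')$ is orthogonal to the range of $\nabla\phi$.

Take $\chi\ge0$ in $C_c^\infty(\R)$, equal to $1$ near $0$, and put $g=\chi(x_1)\chi(x_2)|x_2|$. Take $\zeta\ge0$ in $C_c^\infty(\R^2)$, equal to $1$ on the support of $g$. Define
\[
S=N\zeta I+\begin{pmatrix}\partial_2^2g&-\partial_1\partial_2g\\-\partial_1\partial_2g&\partial_1^2g\end{pmatrix}.
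\]
The second matrix is the Airy stress of $g$ and has zero divergence. It is a bounded function plus the measure $2\chi(x_1)\,dx_1\otimes\delta_0$ in its upper left entry. So $S$ is positive semidefinite for large $N$. Put $u=\nabla\phi\,S$ and $f=-\divg u$. By \eqref{membrane}, $f\in C_c^\infty$, because $|x_2|\,c''(x_2)$ is smooth.

Any finite measure $u'$ with $-\divg u'=f$ satisfies $\int\ip{\nabla\phi}{u'}=\int\ip\phi f$. This follows by a cutoff, since $\phi$ grows at most linearly. Hence $u$ is a minimizer, and every minimizer has the form $\nabla\phi\,S'$ with $S'$ symmetric.

Let $T=S'-S$. By \eqref{membrane}, $\divg T=0$, and $T_{22}=0$ off the axis $\{x_2=0\}$. A finite measure that is invariant under translations in $x_1$ is zero. So off the axis we obtain first $T_{12}=0$ and then $T_{11}=0$. Testing $\divg T=0$ with functions $x_2\psi$ now gives $T_{12}=T_{22}=0$ everywhere. Then $\partial_1T_{11}=0$, so $T=0$. Thus $u$ is the only minimizer, and it gives mass to the axis.

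Finally, let $\Omega$ be a disc containing the support of $u$. For large $\alpha$, $\phi(\Omega)$ is interior to $K$. Then \eqref{opt} shows that $(u,0)$ is a solution of \eqref{P} and that every solution has $w=0$, so the same conclusion holds.
\end{proof}

\subsection{Matrix-valued densities}
\begin{proof}[Proof of Theorem~\ref{thm:matrix}(b)]
For $c\in\mathbb C$, let $\iota(c)$ be the matrix with entry $c$ at $(1,2)$, entry $\bar c$ at $(2,1)$, and zeros elsewhere. For both the entrywise and the nuclear norm,
\[
\|\iota(c)\|=2|c|,\qquad\|\iota(c)\|_*=|c|,\qquad\ip{\iota(c)}{\iota(c')}=2\operatorname{Re}(c\bar c').
\]
Let $\theta(x_1,x_2)=\exp(x_1\sgn x_2-1/x_2^2)$, with $\theta(x_1,0)=0$. This function is smooth. Put
\[
\varphi(x_1,x_2)=x_1+\int_0^{x_2}e^{i\theta(x_1,t)}\,dt.
\]
Then $\partial_2\varphi=e^{i\theta}$ and $\partial_1\varphi=1+i\int_I\theta e^{i\theta}\,dt$, where $I$ is the interval between $0$ and $x_2$. Near the origin, for $x_2\ne0$,
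\[
|\partial_1\varphi|^2\le1-2\int_I\theta\sin\theta+\Big(\int_I\theta\Big)^2\le1-(1-|x_2|)\int_I\theta^2<1.
\]
Place the origin in the interior of $\Omega$. Let $\pi:\R\to\R$ be smooth, with $0\le\pi'\le1$ and $\pi(t)=t$ near $0$. If its range is small, then $\phi=\iota(\varphi(\pi(x_1),\pi(x_2)))$ is feasible for \eqref{D} and has values in the interior of $K$. Moreover, $\|\partial_1\phi\|_*<1$ off the hyperplane $\Gamma=\{x_2=0\}$.

Choose smooth functions $m,a_+,a_-\ge0$ on $\Gamma$ with $m\not\equiv0$ and $a_--a_+=\partial_1m$. Choose a smooth cutoff $\chi(x_2)\ge0$ equal to $1$ near $0$. Take all supports so small that the flux below lies inside $\Omega$, where $\pi$ acts as the identity. Let $U_1$ be $\iota(1)m$ times surface measure on $\Gamma$, let
\[
U_2=a_\pm\chi\,\iota(e^{i\theta})\quad\text{for }\pm x_2>0,
\]
and let the other components and $w$ be zero. In $f=-\divg u$, the terms on $\Gamma$ cancel. What remains is $-a_\pm\,\iota(\partial_2(\chi e^{i\theta}))$. This is smooth, since it vanishes to infinite order on $\Gamma$.

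The pair satisfies \eqref{opt}, so $\phi$ is optimal. Hence every solution $(u',w')$ has $w'=0$ and $U_1'$ concentrated on $\Gamma$. Testing the constraint with multiples of $x_1$ gives $U_1'(\Omega)=\int x_1f=U_1(\Omega)\ne0$.
\end{proof}

\section{Conclusions}
We have studied when the measure-valued solutions of vector and matrix-OMT are functions. For the norm $\|\cdot\|_{1,2}$ with an $\ell^q$ conversion norm, $1\le q<\infty$, we found the exact range of $L^p$ bounds on the spatial flux for every number of channels and every $d\ge2$. For sums over the coordinate directions, hyperconvexity of $K$ is the exact condition.

Two questions are left open here. The necessity proof of Theorem~\ref{thm:class} chooses the dimension and the domain, so it does not classify the norms on one fixed domain such as a square. Also, for $\|\cdot\|_{1,2}$ and $k\ge4$, we have not characterized the general conversion norms for which the spatial flux is always a function.

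\appendix
\section{The scalar estimate for a general norm}
We prove (S3) by the interpolation argument of Santambrogio \cite{San09}. Let $\|\cdot\|$ be the norm on $\R^d$. The cost $\|y-x\|+\epsilon|y-x|^2$ is strictly convex in $y-x$. So the optimal plan from a function to any measure on $\Omega$ is unique and is given by a map \cite[Theorem~1.17]{San15}. For a plan, write $\mu_t$ for its image under $(x,y)\mapsto(1-t)x+ty$.

First transport $h^-$ to a finitely supported approximation of $h^+$, by the optimal map $T$. For $0<t\le\frac12$, the map $(1-t)x+tT(x)$ is a homothety of ratio $1-t$ on each level set of $T$. The images of different level sets are essentially disjoint. Otherwise, two pairs with displacements $v\ne v'$ would have the same intermediate point. Exchanging their targets would give displacements $tv+(1-t)v'$ and $(1-t)v+tv'$, at a strictly smaller cost. Consequently,
\begin{equation}\label{interp}
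\int\Theta(\mu_t)\le\int\Theta(2^d|h|)
\end{equation}
for every nonnegative convex superlinear $\Theta$ on $[0,\infty)$ with $\Theta(0)=0$.

The left side, set to $\infty$ on measures that are not functions, is weakly lower semicontinuous. By uniqueness and stability of optimal plans, \eqref{interp} passes to the optimal plan from $h^-$ to $h^+$. Exchanging the marginals gives it for $\frac12\le t<1$ and the same plan. Letting $\epsilon\to0$ along a subsequence yields a plan $\gamma$ that is optimal for $\|y-x\|$ and satisfies \eqref{interp}.

Some such $\Theta$ makes the right side finite, so each $\mu_t$ is a function. Taking powers, and limits for $p=1,\infty$, gives $\|\mu_t\|_{L^p}\le2^d\|h\|_{L^p}$. The flux $v$ that moves $\gamma$ along straight segments is minimal by Kantorovich--Rubinstein duality. It satisfies $|v|\le\operatorname{diam}(\Omega)\int_0^1\mu_t\,dt$, which proves (S3).

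\end{document}
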